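# Inference Robustness of HeteroSAg: A One-Congruence Proof, a Correction and a Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

HeteroSAg, due to Elkordy and Avestimehr, lets the users of a federated learning system combine secure aggregation with different quantizers. Its central guarantee says that, with $G$ groups and $G$ model segments, the server decodes at most one segment ($G$ odd) or two segments ($G$ even) of the average model of any proper subset of users. We replace the case analysis behind this guarantee by a single linear congruence. The congruence shows that the inference robustness is exactly $1-1/p$, where $p$ is the smallest prime factor of $G$. This proves the stated guarantee when $G$ is prime or $G=4$, and shows that it is false for every other $G$. We then restore the guarantee for all $G$ by halving some of the groups, with no increase in the number of segments or in the quantization error bound. Finally, we give a short convergence proof that covers both schemes.

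## 1 Introduction

In federated learning (FL), a server trains a model from updates that users compute on their own data [2]. Secure aggregation (SecAg) hides these updates and reveals only their sum [3], but everyone who contributes to one sum needs the same quantizer. HeteroSAg [1] avoids this restriction. It sorts the users into $G$ groups by bandwidth, cuts each update into $G$ segments, and aggregates each segment over one or two groups at a time.

The server now sees partial sums. Their effect is measured by the *inference robustness* $\delta$, the fraction of segments that the server cannot decode from the average model of the most exposed proper subset of users. The main theorem on this grouping strategy [1, Theorem 1] asserts that

$$
\delta(\mathcal A_{\rm HeteroSAg})=\begin{cases}(G-1)/G,& G\text{ odd},\\ (G-2)/G,& G\text{ even}.\end{cases}\tag{1}
$$

The argument in [1] lists four properties of a matrix without proof, and then separates four cases according to the size and parity of the subset.

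One observation replaces all of this. In segment $l$, group $g$ is paired with group $l+1-g$ modulo $G$. A set $\mathcal T$ of groups is therefore decodable only if this map permutes $\mathcal T$, and summing over $\mathcal T$ gives

$$
|\mathcal T|\,(l+1)\equiv 2\sum_{g\in\mathcal T}g \pmod G. \tag{2}
$$

At most $\gcd(|\mathcal T|,G)$ segments $l$ satisfy (2), and this count is attained.

### 1.1 Main contributions

1. We determine the worst-case leakage for every $G$ and every number of targeted groups (Theorem 1). The proof has no case distinctions and uses no result of [1].
2. We show that **(1) cannot be proved as printed**, since it overstates $\delta$ for every composite $G\ge 6$. Theorem 1 contains every true instance of (1) and gives the correct value in the others.
3. We give a small modification of HeteroSAg that attains $\delta=(G-1)/G$ for every $G$ (Theorem 2). For odd $G$, attaining this value by re-pairing whole groups is equivalent to an open conjecture of Kotzig (Proposition 1).

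For completeness, we also prove the convergence bound of [1, Theorem 2], including a sampling variance term that it needs (Theorem 3).

### 1.2 Related works

The scheme, the metric and the quantization error bound are from [1]. We know of no later proof or correction of (1).

The pairing in HeteroSAg turns out to be the classical round-robin construction. Kotzig [5] observed that, for an odd prime $G$, it yields a *perfect 1-factorization* of the complete graph on $G+1$ vertices. This is a partition of the edges into perfect matchings, any two of which form a Hamilton cycle. The odd prime case of Theorem 1 is his observation in another language. For odd composite $G$, the construction is known not to be perfect (see [8, Lemma 2.10]), and Wagner [6] counted the pairs of its matchings that do form Hamilton cycles.

The closest argument to ours is that of Cheng and Sgueglia [7, Proposition 2.1]. They sum vertex labels in two ways, modulo a prime, along a cycle in the union of two matchings. Congruence (2) uses the same device. We apply it to an arbitrary set, with an arbitrary modulus, and to all segments at once. This removes the graphs and cycles from the proof and gives the exact answer for every $G$.

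Our convergence proof is an instance of the standard one-step analysis of gradient methods [9, 10], and we claim no new technique there.

## 2 Background

We need only the input and output of SecAg. Let a set $\mathcal B$ of users hold vectors $\mathbf x_i$ with entries in $[r_1,r_2]$.

**Step 1 (Quantization).** The $K$-level quantizer of [4] divides $[r_1,r_2]$ into intervals of length $\Delta_K=(r_2-r_1)/(K-1)$. Each entry is rounded to an endpoint of its interval, independently and without bias. The rounding error thus has variance at most $\Delta_K^2/4$. Denote the result by $\bar{\mathbf x}_i$.

**Step 2 (Aggregation).** The users send masked versions of the $\bar{\mathbf x}_i$, and the server recovers $\sum_{i\in\mathcal B}\bar{\mathbf x}_i$.

As in [1], we treat each execution of SecAg as revealing this sum and nothing else.

## 3 Problem Formulation

We first fix the model and the metric, and then show what goes wrong with (1).

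### 3.1 System model

Let $G\ge2$ and $[G]=\{0,\dots,G-1\}$. The $N=nG$ users form groups $\mathcal S_0,\dots,\mathcal S_{G-1}$ of size $n$. Group $g$ may quantize with $K_0,\dots,K_g$ levels, where $2\le K_0<\dots<K_{G-1}$. Each update $\mathbf x_i\in\mathbb R^m$ consists of segments $\mathbf x_i^l\in\mathbb R^{m/G}$, $l\in[G]$. The server is honest but curious, and all users complete the protocol.

A *segment grouping strategy* $\mathcal A$ specifies, for each $l$, a partition of the users into *blocks*. We call this partition *row* $l$. Each block runs SecAg on segment $l$ with $K_g$ levels, where $g$ is the lowest group that the block meets. HeteroSAg uses the following rows.

> **Algorithm 1: The rows of HeteroSAg [1].**
> For $g=0,\dots,G-2$ and $r=0,\dots,G-g-2$, make $\mathcal S_g\cup\mathcal S_{g+r+1}$ a block of row $(2g+r)\bmod G$. In each row, every group left over is a block by itself.

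### 3.2 Performance metric

A set $\mathcal S$ of users is *decodable in row* $l$ if $\sum_{i\in\mathcal S}\bar{\mathbf x}_i^l$ is a function of the block sums. This holds **exactly when $\mathcal S$ is a union of blocks of row $l$**, which is also the criterion used in [1].

Indeed, for such a union the server adds the block sums. Otherwise some block contains users $i\in\mathcal S$ and $j\notin\mathcal S$. Raising an entry of $\bar{\mathbf x}_i^l$ by one level and lowering the same entry of $\bar{\mathbf x}_j^l$ by one level then changes the sum over $\mathcal S$, but no block sum.

**Definition 1** (Inference robustness [1]). *Let $\alpha_{\mathcal S}$ be the fraction of rows in which $\mathcal S$ is decodable. Then $\delta(\mathcal A)=1-\max_{\mathcal S}\alpha_{\mathcal S}$, where $\mathcal S$ ranges over the nonempty proper subsets of the users.*

We also track the quantization error bound of [1]. If user $i$ uses $K_i^l$ levels in row $l$, put

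$$
W_l=\sum_{i=1}^N\frac1{(K_i^l-1)^2},\qquad 
\sigma^2(\mathcal A)=\frac{(r_2-r_1)^2\,m}{4N^2}\cdot\frac1G\sum_{l\in[G]}W_l. \tag{3}
$$

### 3.3 Challenges

**Example 1.** For $G=6$, Algorithm 1 gives the following blocks of groups, in agreement with the matrix displayed in [1, Appendix B].

| Row | Blocks |
|---|---|
| 0 | {0,1}, {2,5}, {3,4} |
| 1 | **{0,2}**, **{4}**, {1}, {3,5} |
| 2 | {0,3}, {1,2}, {4,5} |
| 3 | **{0,4}**, **{2}**, {1,3}, {5} |
| 4 | {0,5}, {1,4}, {2,3} |
| 5 | **{0}**, **{2,4}**, {1,5}, {3} |

The set $\mathcal S_0\cup\mathcal S_2\cup\mathcal S_4$ is decodable in rows 1, 3 and 5. Hence $\delta\le1/2$, whereas (1) gives $2/3$.

The example also locates the errors in [1, Appendix B]. Case 4 there says that a proper set of three groups is never decodable. Property 4 and Case 3 allow only one row for the groups $\{0,1,3,4\}$, which are decodable in rows 0 and 3.

## 4 The Proposed Analysis and Repair

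We first describe the modified strategy, and then state the guarantees of both strategies.

### 4.1 HeteroSAg with a prime number of subgroups

Let $q$ be the least prime with $q\ge G$. Bertrand's postulate [11] provides a prime strictly between $G$ and $2G$ for every $G\ge2$, so $q-G<G$. Subgroups already appear in [1, Appendix G]. What we add is the choice of their number, of the groups to split, and of the rows to keep.

> **Algorithm 2: The strategy $\mathcal A_{\rm prime}$.**
> 1. Split each of the $q-G$ highest groups into two subgroups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Treat each other group as one subgroup.
> 2. Run Algorithm 1 on these $q$ subgroups to obtain $q$ candidate rows.
> 3. Keep $G$ candidate rows with the smallest values of $W_l$, one for each segment.

For prime $G$ this is HeteroSAg itself. For $G=6$ it halves one group, and for $G=75$ it halves four.

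### 4.2 Theoretical guarantees

All proofs are in the appendices.

**Theorem 1** (Inference robustness). *Let $G\ge2$ have smallest prime factor $p$, and let the groups have arbitrary positive sizes. Under Algorithm 1, only unions of groups are decodable, and for $1\le k\le G-1$,*

$$
\max\{\alpha_{\mathcal S}:\mathcal S\text{ is a union of }k\text{ groups}\}=\frac{\gcd(k,G)}{G}.
$$

*Consequently,*

$$
\delta(\mathcal A_{\rm HeteroSAg})=1-\frac1p .
$$

**Remark 1.** For odd primes $G$ and for $G=4$, this is exactly (1). For $G=2$ it is better than (1). For composite $G\ge6$, some set is decodable in $G/p\ge3$ rows, so (1) fails. For $G\ge3$, formula (1) is what one obtains by considering only $k\le2$.

**Remark 2.** The robustness of HeteroSAg does not tend to one as $G$ grows, since it equals $1/2$ for every even $G$. Splitting all groups into the same number of subgroups, as suggested in [1, Remark 4], never increases it. The reason is that every multiple of $G$ is still divisible by $p$.

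**Theorem 2** (Full robustness for every $G$). *Let $G\ge2$ and $n\ge4$. The strategy $\mathcal A_{\rm prime}$ has $G$ segments. Each of its blocks meets at most two groups and has between $\lfloor n/2\rfloor$ and $2n$ users. Moreover,*

$$
\delta(\mathcal A_{\rm prime})=\frac{G-1}{G},\qquad \sigma^2(\mathcal A_{\rm prime})\le\sigma^2(\mathcal A_{\rm HeteroSAg}).
$$

**Remark 3.** This robustness is optimal among strategies with $G$ segments in which some row has more than one block, because each block is decodable in its own row. The price is that the smallest block may be halved, so dropouts are more likely to leave a block with one survivor.

The condition $n\ge4$ only serves to exclude one-user blocks. For $n\in\{2,3\}$, such a block can be merged with another block of its row. This keeps $\delta=(G-1)/G$, but we do not claim the other bounds in that case.

The next result explains why we split groups instead of choosing a better pairing.

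**Proposition 1** (Whole groups). *Let $G\ge3$ be odd. There is a strategy with $G$ segments and $\delta\ge(G-1)/G$, each of whose blocks consists of one or two whole groups, if and only if the complete graph on $G+1$ vertices has a perfect 1-factorization.*

Kotzig [5] conjectured that such a factorization always exists. The conjecture is open already for $G=63$ [7, 8].

We now turn to convergence. The iteration is $\boldsymbol\theta^{(t+1)}=\boldsymbol\theta^{(t)}-\frac\eta N\sum_i\bar{\mathbf x}_i^{(t)}$.

**Assumption 1** (Smoothness). *The loss $F:\mathbb R^m\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $\boldsymbol\theta^*$.*

**Assumption 2** (Unbiasedness). *The updates $\mathbf x_i^{(t)}$ have entries in $[r_1,r_2]$. Given the past, their average has mean $\nabla F(\boldsymbol\theta^{(t)})$, and its expected squared distance from this mean is at most $v^2$.*

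**Theorem 3** (Convergence). *Under Assumptions 1 and 2, for every strategy $\mathcal A$, every $0<\eta\le1/L$ and every $J\ge1$,*

$$
\mathbb E\,F\Big(\frac1J\sum_{t=1}^J\boldsymbol\theta^{(t)}\Big)-F(\boldsymbol\theta^*)\le\frac{\|\boldsymbol\theta^{(0)}-\boldsymbol\theta^*\|^2}{2\eta J}+\eta\big(\sigma^2(\mathcal A)+v^2\big).
$$

**Remark 4.** For HeteroSAg with $\eta=1/L$ and $v=0$, this is the bound of [1, Theorem 2]. We read the constant displayed there as $\sigma^2$, in line with [1, Lemma 1]. That theorem has no $v^2$ term, but Appendix D shows that the term cannot be omitted when the gradients are sampled.

Table 1 compares the values of $\delta$. The experiments in [1] use $G=5$ and $G=75$.

**Table 1.** Stated, exact and repaired inference robustness.

| $G$ | 4 | 5 | 6 | 9 | 75 | 100 |
|---|---|---|---|---|---|---|
| Formula (1) | 1/2 | 4/5 | 2/3 | 8/9 | 74/75 | 49/50 |
| HeteroSAg (Theorem 1) | 1/2 | 4/5 | 1/2 | 2/3 | 2/3 | 1/2 |
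| Algorithm 2 (Theorem 2) | 3/4 | 4/5 | 5/6 | 8/9 | 74/75 | 99/100 |

## 5 Conclusion

Each row of HeteroSAg is a reflection modulo $G$, so one linear congruence bounds the number of segments that the server can decode. The bound is exact. It proves the stated robustness guarantee wherever that guarantee is true, and it shows that a prime number of subgroups restores the guarantee everywhere else.

## References

[1] A. R. Elkordy and A. S. Avestimehr, "HeteroSAg: Secure aggregation with heterogeneous quantization in federated learning," arXiv:2009.14388.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[3] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017.

[4] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," in *ICML*, 2017.

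[5] A. Kotzig, "Hamilton graphs and Hamilton circuits," in *Theory of Graphs and its Applications (Smolenice, 1963)*, Prague, 1964, pp. 63–82.

[6] D. G. Wagner, "On the perfect one-factorization conjecture," *Discrete Math.*, vol. 104, pp. 211–215, 1992.

[7] Y. Cheng and A. Sgueglia, "The perfect 1-factorisation conjecture holds asymptotically," arXiv:2607.09459, 2026.

[8] T. Maciosowski, "Two perfect one-factorizations of $K_{92}$," arXiv:2610.20408, 2026.

[9] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, pp. 183–202, 2009.

[10] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, vol. 133, pp. 365–397, 2012.

[11] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, Oxford University Press, Chapter XXII.

## Appendix A: Proof of Theorem 1

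Put $h=g+r+1$ in Algorithm 1. It joins each pair $g<h$ in row $g+h-1 \bmod G$. Thus the partner of $g$ in row $l$ is $l+1-g \bmod G$, and $g$ is alone when it is its own partner. The sets decodable in row $l$ are therefore the unions $\bigcup_{g\in\mathcal T}\mathcal S_g$ for which $g\mapsto l+1-g \bmod G$ permutes $\mathcal T$.

**Upper bound.** Let $|\mathcal T|=k$ and $d=\gcd(k,G)$. If the map permutes $\mathcal T$, then

$$
\sum_{g\in\mathcal T}g\equiv\sum_{g\in\mathcal T}(l+1-g)\pmod G,
$$

which is (2). Two solutions $l,l'$ of (2) satisfy $G\mid k(l-l')$, so they agree modulo $G/d$. Hence there are at most $d$ such rows.

**Attainment.** Let $\mathcal T$ consist of the $k$ elements of $[G]$ whose residues modulo $G/d$ lie in $\{0,\dots,k/d-1\}$. In each of the $d$ rows with $l+1\equiv k/d-1\pmod{G/d}$, the map reverses this list of residues, and so permutes $\mathcal T$.

Finally, the maximum of $\gcd(k,G)$ over $1\le k\le G-1$ is the largest proper divisor $G/p$ of $G$. Hence $\delta=1-1/p$. ∎

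## Appendix B: Proof of Theorem 2

Each block consists of one or two subgroups, which gives the claims about blocks.

**Inference robustness.** Apply Theorem 1 to the $q$ subgroups. Since $q$ is prime, each nonempty proper set of users is decodable in at most one candidate row, and so in at most one kept row.

Some kept row has at least two blocks. For $q\ge3$ every row does, and for $q=G=2$ row 1 does. Any block of that row is a proper decodable set, so $\delta=(G-1)/G$.

The merging in Remark 3 preserves this value. Merging blocks creates no new decodable set. It is needed only when $q\ge5$, and at most once in each row of $(q+1)/2\ge3$ blocks, so at least two blocks remain.

**Quantization error.** Let $w_g=(K_g-1)^{-2}$, and let $c_h\in\{1,2\}$ be the number of subgroups of group $h$. Then $\sum_hc_h=q$.

Over the $q$ candidate rows, each subgroup has every subgroup, itself included, as its partner exactly once. The average of $W_l$ over the candidate rows is therefore $\frac nq\sum_{g,h}c_hw_{\min(g,h)}$. In the same way, the average over the rows of HeteroSAg is

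$$
\frac nG\sum_{g,h}w_{\min(g,h)}=\frac nG\sum_{g=0}^{G-1}\frac{2(G-g)-1}{(K_g-1)^2}.
$$

Substituting this into (3) gives the constant of [1, Theorem 2].

Fix $g$ and put $u_h=w_{\min(g,h)}$. Since $c_h$ is nondecreasing and $u_h$ is nonincreasing in $h$,

$$
0\ge\frac12\sum_{h,h'}(c_h-c_{h'})(u_h-u_{h'})=G\sum_hc_hu_h-q\sum_hu_h .
$$

This is Chebyshev's sum inequality. Summing over $g$ shows that the candidate average is at most the HeteroSAg average. Keeping the $G$ smallest values of $W_l$ cannot increase the average, and (3) completes the proof. ∎

## Appendix C: Proof of Proposition 1

Regard row $l$ as a matching $M_l$ on $[G]$ whose edges are the two-group blocks. A set of groups is decodable in rows $l$ and $l'$ exactly when it is a union of components of $M_l\cup M_{l'}$. Hence $\delta\ge(G-1)/G$ if and only if $M_l\cup M_{l'}$ is connected for all $l\ne l'$.

Suppose this holds. A connected graph on $[G]$ has at least $G-1$ edges, and a matching has at most $(G-1)/2$. So the matchings are pairwise disjoint and each misses exactly one vertex. Any two of them form a Hamilton path whose ends are the two missed vertices.

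Add a new vertex, and join it in each row to the missed vertex. This gives $G$ disjoint perfect matchings on $G+1$ vertices, any two of which form a Hamilton cycle. They contain all $G(G+1)/2$ edges, so they form a perfect 1-factorization.

Conversely, deleting one vertex from a perfect 1-factorization leaves $G$ matchings on $G$ vertices whose pairwise unions are Hamilton paths, and hence connected. ∎

## Appendix D: Proof of Theorem 3

Condition on the past at iteration $t$. Write $\boldsymbol\theta=\boldsymbol\theta^{(t)}$, $\mathbf z=\boldsymbol\theta^{(t+1)}$, $\mathbf y=\boldsymbol\theta-\eta\nabla F(\boldsymbol\theta)$ and $V=\sigma^2(\mathcal A)+v^2$.

Given the updates, the rounding errors are independent and centered. Their average over the users therefore has second moment at most

$$
\frac1{N^2}\sum_{i,l}\frac mG\cdot\frac{\Delta_{K_i^l}^2}{4}=\sigma^2(\mathcal A),
$$

and it is uncorrelated with the sampling error. Thus $\mathbb E\mathbf z=\mathbf y$ and $\mathbb E\|\mathbf z-\mathbf y\|^2\le\eta^2V$.

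Smoothness and convexity at $\boldsymbol\theta$, with $L\le1/\eta$, give the inequality below. The equality follows by expanding the squares.

$$
\begin{aligned}
F(\mathbf z)-F(\boldsymbol\theta^*)&\le\langle\nabla F(\boldsymbol\theta),\mathbf z-\boldsymbol\theta^*\rangle+\frac{\|\mathbf z-\boldsymbol\theta\|^2}{2\eta}\\
&=\frac{\|\boldsymbol\theta-\boldsymbol\theta^*\|^2-\|\mathbf y-\boldsymbol\theta^*\|^2+\|\mathbf z-\mathbf y\|^2}{2\eta}.
\end{aligned}
$$

Since $\|\mathbf y-\boldsymbol\theta^*\|^2=\mathbb E\|\mathbf z-\boldsymbol\theta^*\|^2-\mathbb E\|\mathbf z-\mathbf y\|^2$, we obtain

$$
\mathbb EF(\mathbf z)-F(\boldsymbol\theta^*)\le\frac{\|\boldsymbol\theta-\boldsymbol\theta^*\|^2-\mathbb E\|\mathbf z-\boldsymbol\theta^*\|^2}{2\eta}+\eta V.
$$

Take full expectations and average over $t=0,\dots,J-1$. The distances telescope, and Jensen's inequality gives the theorem. ∎

**The term $v^2$ cannot be omitted.** Let $F(\boldsymbol\theta)=\sum_{k=1}^m\phi(\theta_k)$, where $\phi(u)=u^2/2$ for $|u|\le1$ and $\phi(u)=|u|-1/2$ otherwise. Take $L=\eta=J=1$, $[r_1,r_2]=[-1,1]$ and $\boldsymbol\theta^{(0)}=\boldsymbol\theta^*=\mathbf 0$. Let the entries $\mathbf x_i(k)$ be independent random signs with mean $\phi'(\theta_k)$.

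Quantization leaves these signs unchanged, so $\mathbb EF(\boldsymbol\theta^{(1)})=m/(2N)$. For $K_0\ge3$, the bound without $v^2$ equals $\sigma^2(\mathcal A)\le m/(4N)$, and so it fails.
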